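\documentclass[10pt]{article}

\usepackage[letterpaper,margin=0.88in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dist}{\mathsf d}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Hyp}{\mathbb H}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{The floor of farthest-cell triplet entropy: sharp Euclidean order and distribution-free bounds in hyperbolic balls}}
\author{Claude}
\date{Autonomous unpublished manuscript}

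\begin{document}
\maketitle

\begin{abstract}
Farthest-cell triplet entropy, introduced by Deng, measures how much a population disagrees about which of three of its members is farthest away. We ask how small it can be in a given space when nothing is assumed about the population. For $d\ge2$, its infimum over all probability laws on $\R^d$ is of order $(\log d)^{5/2}/d^2$, with upper and lower bounds that match up to an absolute constant. For large $d$, isotropic laws reach only order $d^{-1/2}$. For laws supported in a ball of radius $\rho$ in $d$-dimensional hyperbolic space of curvature $-\kappa^2$, put $s=\kappa\rho$. The infimum keeps its Euclidean order when $s\le d^{1/4}(\log d)^{-3/4}$, and it has order $(\log s)/s^2$ when $d\ge2$ is fixed and $s\to\infty$. For all other $(d,s)$ we determine it within a factor $O(\sqrt d)$. Small entropy therefore forces large dimension or large normalized curvature, without isotropy, shell thinness, or a calibrated radial law.
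\end{abstract}

\section{Introduction}

Draw three prototypes independently from a law $P$ on a metric space, and let $q_i$ be the probability that a further independent draw, the query, is farthest from prototype $i$. The farthest-cell triplet entropy $H_3(P)$ of Deng \cite{deng} is the expected Shannon entropy of $(q_1,q_2,q_3)$. Deng proves $0\le H_3\le\log3$ and shows that both ends are approached by isotropic shells as the dimension grows. In that model, negative curvature acts through the factor $A(s)=s\coth s$, and an entropy value can be converted into a curvature estimate. The same paper shows experimentally that the conversion fails under anisotropy.

This raises a question that involves no model. \emph{How small can the entropy be in a given space?} The answer determines when a small value is evidence about the space itself, and when a suitable population could produce it.

To see the mechanism, split $\R^d$ into $M\approx d/\ell$ orthogonal subspaces of dimension $\ell$. Put a thick shell in each, with geometrically increasing radii. If $\ell$ is a large multiple of $\log d$, two points of one shell are almost never close. A query then ranks two prototypes by their norms unless all three points share a shell, and even then it errs only with probability $O(\ell^{-1/2})$. The error probability is about
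\[
  M^{-2}\ell^{-1/2}\approx(\log d)^{3/2}/d^2,
\]
and passing to entropy costs one more logarithm. Most of this paper is the proof that no law does better by more than a constant factor.

The results, for $d\ge2$, are:
\begin{enumerate}
\item a reduction from laws of small entropy to finite sets whose distance rankings are nearly unanimous (Lemma~\ref{lem:reduction});
\item the order $(\log d)^{5/2}/d^2$ for the infimum over all laws on $\R^d$ (Theorem~\ref{thm:flat}), against $d^{-1/2}$ for isotropic laws in large dimension (Proposition~\ref{prop:iso});
\item upper and lower bounds for laws supported in a hyperbolic ball of normalized radius $s$, which match in order for fixed $d$ and also for $s\le d^{1/4}(\log d)^{-3/4}$ (Theorem~\ref{thm:hyp});
\item the resulting one-sided certificates for dimension and normalized curvature (Section~\ref{sec:cert}).
\end{enumerate}

All statements concern population values and orders of magnitude. In the hyperbolic results, $\rho$ is the radius of a ball containing the support, whereas in \cite{deng} it is a mean radius. When $d$ and $s$ grow together, a gap of at most $O(\sqrt d)$ remains.

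\section{Related work}

\paragraph{Entropy and agreement of rankings.}
The only distribution-free lower bound on $H_3$ in \cite{deng} is zero, and we know of no later one. Small entropy is an extreme form of hubness, the tendency of some high-dimensional points to be near many others \cite{radovanovic}. Full agreement occurs in the Paris metric $\dist(x,y)=r_x+r_y$, $x\ne y$, which appears in the analysis of neighbor search \cite{barondarling}. Drawing the compared points from the population that compares them has also been studied in voting theory, with a different objective \cite{cheng}.

\paragraph{Geometry from comparisons.}
The closest distribution-free results are those of Tabaghi, Peng, Milenkovic and Dokmani\'c \cite{tabaghi}. Their ordinally dense sets resemble the stars defined below. The maximal size of such a set is exponential in the Euclidean dimension and infinite in hyperbolic space, so the resulting dimension bound is logarithmic in the size of the set. We also use the order of the distances inside a star, and obtain polynomial bounds. Dimension lower bounds for generic or worst-case comparison systems appear in \cite{bilulinial,chatziafratis,arvanitakis}. The system relevant here is a very simple one, a single ranking shared by all points, and we need the sharp fraction of its comparisons that must fail.

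\paragraph{Tools.}
Both of our lower bounds end with the trace--rank inequality, as in \cite{alon}. We control covariances by conditioning on a Gaussian observation, following Eldan \cite{eldan} and El Alaoui and Montanari \cite{elalaoui}. Our fourth-moment estimate for this channel is close in spirit to the anti-concentration behind the gap-Hamming lower bound \cite{chakrabarti}. Its proof extracts one Hermite coefficient from a bound at all correlations, an idea from the theory of $K$-convexity \cite{pisier}. Lemma~\ref{lem:mmw} is a relative-error form of the matrix multiplicative weights argument \cite{tsuda,aaronson}.

\section{The entropy floor}

Let $P$ be a Borel probability law on a separable metric space $(\mathcal X,\dist)$. For a triple $v$, let $q_i(v)$ be the probability that $v_i$ is the farthest of the three from $X\sim P$, ties being broken uniformly. Then $H_3(P)=\E\,h\{q(V)\}$, where $V\sim P^3$ and $h$ is Shannon entropy. We write $h_2$ for binary entropy. Unless stated otherwise, $c$, $C$ and the constants implicit in $\lesssim$, $\gtrsim$, $\asymp$ are positive and absolute.

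\begin{definition}[Entropy floor]
Let $\Hmin(d,0)$ be the infimum of $H_3(P)$ over laws on $\R^d$. For $s>0$, let $\Hmin(d,s)$ be the infimum over laws supported in a closed ball of radius $\rho$ in $\Hyp^d_{-\kappa^2}$, where $\kappa\rho=s$.
\end{definition}

Rescaling the metric preserves $H_3$, so we take $\kappa=1$ and write $\Hyp^d$. Matrices and tensors carry the Frobenius inner product and norm. We use
\begin{equation}
  (\tr B)^2\le\operatorname{rank}(B)\,\|B\|^2 .
  \label{eq:rank}
\end{equation}

\subsection{Upper bounds from a common ranking}

Let $t:\mathcal X\to\R$ be a score with $t(X)$ nonatomic. If $t(y)<t(y')$, say that $x$ \emph{reverses} the pair $\{y,y'\}$ when $\dist(x,y)\ge\dist(x,y')$. Let $p(y,y')$ be the probability that $X$ reverses it, and put $\bar p=\E\,p(V_1,V_2)$.

\begin{lemma}[Reversal bound]
\label{lem:reversal}
If $\Pp\{\dist(X,V_1)=\dist(X,V_2)\}=0$, then
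$H_3(P)\le3\,\E\,h_2\{p(V_1,V_2)\}\le3h_2(\bar p)$.
\end{lemma}

\begin{proof}
Given $V$, the farthest label is almost surely a function of the three reversal indicators. Use subadditivity of entropy and concavity of $h_2$.
\end{proof}

\subsection{Reduction to finite stars}

\begin{definition}[Stars and inversions]
A finite set $\mathcal Y$ is a \emph{star} with center $o$ if the radii $r_y=\dist(o,y)$ are positive and distinct, and $\dist(x,y)>\max(r_x,r_y)$ for all distinct $x,y\in\mathcal Y$. An \emph{inversion} is a triple $(x;y,y')$ of distinct points of $\mathcal Y$ with $r_y<r_{y'}$ and $\dist(x,y)>\dist(x,y')$. Their number is $\Inv(\mathcal Y)$.
\end{definition}

\begin{lemma}[Star reduction]
\label{lem:reduction}
There is an absolute $m_0$ with the following property. If $m\ge m_0$ is an integer and $H_3(P)\le m^{-11/10}$, then the support of $P$ contains a star $\mathcal Y$ of $n\ge m/10$ points with
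\[
  \Inv(\mathcal Y)\lesssim n^3H_3(P)/\log m .
\]
\end{lemma}

\begin{proof}
Put $H=H_3(P)$, $\varepsilon=m^{-1/20}<1/4$, and $\alpha(v)=1-\max_iq_i(v)$. Then $h\{q(v)\}\ge-\log(1-\alpha)\ge\alpha$ and $h\{q(v)\}\ge\alpha\log(1/\alpha)$. Call $v$ \emph{clear} if $\alpha(v)\le\varepsilon$, and call its most probable entry the \emph{winner}. A query \emph{dissents} on a clear triple if the winner is not its unique farthest entry. This has probability at most $2\alpha(v)$. Hence
\begin{equation}
  \Pp\{V\text{ is not clear}\}\le\frac H\varepsilon,\qquad
  \Pp\{V\text{ is clear and }X\text{ dissents}\}\le\frac{2H}{\log(1/\varepsilon)} .
  \label{eq:clear}
\end{equation}

Sample $o,o',y_1,\dots,y_m$ independently from $P$. Call $a$ \emph{eligible} if $(o,o',y_a)$ is clear with winner $y_a$. By exchangeability, this has probability at least $(1-H/\varepsilon)/3\ge1/4$. Call an ordered pair $(a,b)$, $a\ne b$, \emph{bad} in any of three cases: $(o,o',y_a)$ is clear and $y_b$ dissents on it; $(o',y_a,y_b)$ is not clear; or $(o',y_a,y_b)$ is clear and $o$ dissents on it. A pair is bad with probability at most $5H/\varepsilon\le5m^{-21/20}$.

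Retain the eligible indices that lie in no bad pair. Their number $n\le m$ has mean at least $m/4-10m^{19/20}\ge m/5$. Thus $n\ge m/10$ with probability at least $1/9$. By \eqref{eq:clear}, with probability at least $9/10$ there are at most $400m^3H/\log m$ triples of distinct indices $(a,b,k)$ for which $(o',y_a,y_b)$ is clear and $y_k$ dissents. Fix a sample with both properties.

Let $a\ne b$ be retained. Since $y_b$ does not dissent on $(o,o',y_a)$, we have $\dist(y_a,y_b)>\dist(o,y_b)$, and likewise with $a,b$ exchanged. In particular the retained points differ from one another and from $o$. By eligibility, $y_a$ is strictly farther than $o'$ from a set of queries of mass at least $1-2\varepsilon>1/2$. So $o'$ does not win $(o',y_a,y_b)$. Since $o$ does not dissent on this triple, the radii of $y_a,y_b$ differ and the larger one wins. The retained points therefore form a star, and every inversion is one of the dissents counted above.
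\end{proof}

\section{Euclidean floor}

\subsection{Isotropic shells and orthogonal shells}

For $U$ uniform on $S^{\ell-1}$ and a unit vector $u$, we use $\E|\ip Uu|\le\ell^{-1/2}$ and the cap bound $\Pp\{|\ip Uu|>b\}\le2e^{-\ell b^2/2}$ \cite[Lemma 2.2]{ball}. The score is the norm. If $R_0,R,R'\in[1,2]$ and $R_0U_0$ reverses $\{RU,R'U'\}$, then expanding the squared distances gives
\begin{equation}
  |R-R'|\le4\bigl(|\ip{U_0}U|+|\ip{U_0}{U'}|\bigr).
  \label{eq:oneshell}
\end{equation}

\begin{proposition}[Isotropic floor]
\label{prop:iso}
For large $d$, the infimum of $H_3$ over laws $X=RU$, with $U$ uniform on $S^{d-1}$ and $R>0$ independent of $U$, is $\asymp d^{-1/2}$.
\end{proposition}

\begin{proof}
For $R$ uniform on $[1,2]$, \eqref{eq:oneshell} gives $p\le4e^{-d(R-R')^2/128}$. The upper bound follows from Lemma~\ref{lem:reversal} and $h_2(p)\le2\sqrt p$.

For the lower bound, let $\mu$ be a median of $R$ and put $\beta=\mu/\sqrt d$. Cut $(0,\mu]$ into $\lceil\sqrt d\rceil$ equal bins, with masses $p_b$ and cumulative masses $F_b$. The bins with $F_b\ge1/4$ have total mass at least $1/4$. So with probability $\sum_bp_b^2F_b\gtrsim d^{-1/2}$, the radii $R_1,R_2$ share a bin and $R_3$ lies in that bin or an earlier one. On this event, put $Z_i=\sqrt d\,\ip{U_0}{U_i}$ and consider a query with $R_0\ge\mu$, $Z_1<0$ and $Z_2,Z_3>1$. The quantity $R_i^2-2R_0R_iZ_i/\sqrt d$ exceeds $R_1^2$ for $i=1$. For $i=2,3$ it is less than $R_i(R_i-2\beta)\le R_1^2$. So prototype $1$ is farthest, and the same argument applies to prototype $2$. Given the prototype directions, $(Z_1,Z_2,Z_3)$ converges in law to $N(0,I_3)$, in probability \cite[Appendix A]{deng}. Hence $q_1,q_2\ge c$ with probability $\gtrsim d^{-1/2}$.
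\end{proof}

\begin{proposition}[Orthogonal shells]
\label{prop:blocks}
For $d\ge2$ there is a compactly supported law on $\R^d$, with almost surely no distance ties, for which $H_3\lesssim(\log d)^{5/2}/d^2$.
\end{proposition}

\begin{proof}
We may assume that $d$ is large. Put $\ell=\lceil1024\log d\rceil$ and $M=\lfloor d/\ell\rfloor$, and choose mutually orthogonal $\ell$-dimensional subspaces $E_1,\dots,E_M$. Let $X=4^IRU$, where $I$ is uniform on $\{1,\dots,M\}$, $U$ is uniform on the unit sphere of $E_I$, and $R$ is independent and uniform on $[1,2]$. Ties have probability zero because $R$ has a density.

Take a query $x$ and prototypes with $|y|<|y'|$. Except with probability $4e^{-\ell/512}\le4d^{-2}$, the angles from $x$ to $y$ and to $y'$ have cosines of modulus at most $1/16$. Each prototype is either orthogonal to $x$ or has norm at least $|x|/2$, so then
\[
  2|\ip xy|\le|y|^2/4,\qquad2|\ip x{y'}|\le|y'|^2/4 .
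\]
If $y,y'$ lie in different subspaces, then $|y'|\ge2|y|$ and there is no reversal. If they share a subspace and $x$ lies in another, there is none by orthogonality. All three share a subspace with probability $M^{-2}$, and then \eqref{eq:oneshell} bounds the reversal probability by $16\ell^{-1/2}$. Thus $\bar p\lesssim(\log d)^{3/2}/d^2$, and Lemma~\ref{lem:reversal} applies.
\end{proof}

\subsection{Level crossings, replicas, and quadratic forms}

The lower bound uses three lemmas. The first says that a function with few inversions is nearly constant on most windows.

\begin{lemma}[Level crossings]
\label{lem:cross}
Let $W_1,W_2,\dots$ be finitely many disjoint sets of size $w$, and let $f$ map their union into $[-\eta,\eta]$. Suppose that at most $Jw^2$ pairs $(y,y')\in W_i\times W_{i'}$ with $i<i'$ have $f(y)>f(y')$. Let $(y_i,y_i')$ be any random pair with both marginals uniform on $W_i$. For $b>0$ and $0<\pi\le1$,
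\[
  \sum_i\min\bigl(\Pp\{|f(y_i)-f(y_i')|>b\},\,\pi\bigr)
  \lesssim\sqrt{\pi\eta J/b}+\pi\eta/b .
\]
\end{lemma}

\begin{proof}
We may assume $b<2\eta$. Let $\mu_i$ be a median of $f$ on $W_i$. Let $\alpha_i^+$ and $\alpha_i^-$ be the fractions of $W_i$ on which $f>\mu_i+b/2$ and $f<\mu_i-b/2$. The $i$th probability is at most $2(\alpha_i^++\alpha_i^-)$. Cut $[-\eta,\eta]$ into at most $6\eta/b$ intervals of length at most $b/2$, and group the windows by the interval containing $\mu_i$.

Suppose that a group contains $J_gw^2$ of the inverted pairs. A point counted by $\alpha_i^+$ is inverted with at least half of every later window of its group. Treating the last $\ell$ windows of the group separately gives $\sum_i\min(\alpha_i^+,\pi)\le\pi\ell+2J_g/\ell$. For $\ell=1+\lfloor\sqrt{J_g/\pi}\rfloor$, this is at most $\pi+3\sqrt{\pi J_g}$. The same bound holds for $\alpha_i^-$, using earlier windows. Sum over the groups by Cauchy--Schwarz, noting that $\sum_gJ_g\le J$.
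\end{proof}

Fix $L>0$ and a finitely supported law $\nu$ on $\{|u|\le2\}\subset\R^d$. Draw $u\sim\nu$ and observe $Y=\sqrt L\,u+Z$, with $Z$ an independent standard Gaussian vector. Draw $u'$ from the conditional law of $u$ given $Y$, conditionally independently of $u$. We call $(u,u')$ a \emph{replica pair} for $\nu$, and put $D=u-u'$. Both marginals are $\nu$, and $\E DD^\top=2\,\E\Cov(u\mid Y)$.

\begin{lemma}[Replica differences]
\label{lem:replica}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\E DD^\top\preceq4I/L$, and $\Pp\{|\ip zD|>b\}\le4e^{-Lb^2/128}$ whenever $|z|\le4$.
\item If $\nu$ is uniform on $M$ points, then $\Pp\{D=0\}\le e^{2L}/\sqrt M$.
\item Let $\tilde D$ be an independent replica difference for a second such law $\tilde\nu$, with the same $L$. Put $\zeta^2=\E\max_{a\in\operatorname{supp}\tilde\nu}\ip ua^2$. Then $\E\ip D{\tilde D}^4\lesssim\zeta^{28/15}/L^2$.
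\end{enumerate}
\end{lemma}

\begin{lemma}[Simultaneous approximation of quadratic forms]
\label{lem:mmw}
Let $B_1,\dots,B_M$ be matrices on $\R^r$ with $0\preceq B_i\preceq I$, and let $\gamma>0$. The unit ball can be partitioned into at most $(2M+1)^{\log(r+1)/\gamma}$ classes such that $z^\top B_iz\le4z'^\top B_iz'+5\gamma$ for all $i$ whenever $z,z'$ lie in the same class.
\end{lemma}

The last two lemmas are proved in Appendices~\ref{app:replica} and~\ref{app:mmw}.

\subsection{Inversions in a flat star}

The next proposition includes small hyperbolic stars, which are needed in Section~\ref{sec:hyp}.

\begin{proposition}[Flat stars]
\label{prop:flatstar}
Let $d$ exceed an absolute constant. Let $\mathcal Y$ be a star of $n\ge d^{3/2}$ points, either in $\R^d$, or in $\Hyp^d$ with all radii at most $1$. Then
\[
  \Inv(\mathcal Y)\gtrsim n^3(\log d)^{3/2}/d^2 .
\]
\end{proposition}

We cut the star into about $d\log d$ windows of consecutive radii and take a replica difference in each. These vectors have length of constant order. If inversions were too rare, they would be too nearly orthogonal to fit in $\R^d$.

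\begin{proof}
Put $L=(\log d)/18$ and define $\delta\ge0$ by $\Inv(\mathcal Y)=\delta^2n^3L^{3/2}/d^2$. We assume $\delta\le1$ and prove $\delta\gtrsim1$.

\smallskip\noindent\textbf{Step 1: dyadic shells.}
Let $(r_y,U_y)$ be polar coordinates about the center. Put $\bar y=r_yU_y$ in the Euclidean case and $\bar y=\sinh(r_y)U_y$ in the hyperbolic case. The law of cosines reads
\begin{equation}
  \ip{\bar x}{\bar y}=g_x(y)-f_x(y),
  \label{eq:cos}
\end{equation}
where, in the two cases respectively,
\begin{align*}
  g_x(y)&=r_y^2/2, & f_x(y)&=\{\dist(x,y)^2-r_x^2\}/2,\\
  g_x(y)&=\cosh r_x\,(\cosh r_y-1), & f_x(y)&=\cosh\dist(x,y)-\cosh r_x .
\end{align*}
In both cases $g_x(y)$ increases with $r_y$ and lies in $[0,|\bar y|^2]$. Also $f_x(y)$ increases with $\dist(x,y)$ and is positive for $y\ne x$. Finally, $|\bar x-\bar y|\ge\dist(x,y)>|\bar x|/2$ for $y\ne x$. In the hyperbolic case this uses $|\bar x-\bar y|^2=2(\cosh\dist(x,y)-1)+(\cosh r_x-\cosh r_y)^2$.

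Let $\mathcal S_j=\{y:2^j\le|\bar y|<2^{j+1}\}$, ignoring empty shells, and put $u_y=2^{-j}\bar y$ on $\mathcal S_j$. Then $1\le|u_y|<2$, and $|u_x-u_y|\ge1/2$ for distinct points of one shell. By \eqref{eq:cos}, $\ip{u_x}{u_y}\le4\cdot2^{-|j-j'|}$ for $x\in\mathcal S_{j'}$ and $y\in\mathcal S_j$.

Choose any $y_j\in\mathcal S_j$. It follows that $|\sum_jc_ju_{y_j}|^2\le12\sum_jc_j^2$ for $c_j\ge0$. Splitting into positive and negative parts gives the constant $24$ for real $c_j$. By duality,
\[
  \sum_j\ip z{u_{y_j}}^2\le24|z|^2\qquad(z\in\R^d).
\]
Taking the trace shows that there are at most $24d$ shells. For $x\in\mathcal S_{j'}$ and $j\le j'$, put
\begin{equation}
  \eta_j(x)=\max_{y\in\mathcal S_j}|\ip{u_x}{u_y}|+4\cdot2^{j-j'},
  \qquad\text{so that}\qquad\sum_{j\le j'}\eta_j(x)^2\lesssim1 .
  \label{eq:bessel}
\end{equation}
On $\mathcal S_j$, both $2^{-j-j'}g_x$ and $2^{-j-j'}f_x$ have modulus at most $\eta_j(x)$.

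\smallskip\noindent\textbf{Step 2: windows.}
Let $w=\lfloor n/(dL)\rfloor\ge d^{1/3}=e^{6L}$. Cut each shell into windows of $w$ points with consecutive radii, discarding fewer than $w$ points per shell. At most $24n/L\le n/2$ points are lost. This leaves windows $W_1,\dots,W_N$ in radial order, with $N\asymp dL$. Let $w^2J_j(x)$ be the number of inversions $(x;y,y')$ with $y,y'\in\mathcal S_j$, and let $J(x)=\sum_jJ_j(x)$. The average of $J$ over the retained points is $\lesssim\delta^2L^{7/2}$. Hence, for $x_k$ uniform on $W_k$,
\begin{equation}
  \sum_k\E\sqrt{J(x_k)}\lesssim N\delta L^{7/4}.
  \label{eq:J}
\end{equation}

Fix $x,x'\in W_k$ and a shell $\mathcal S_j$ not above that of $W_k$. Put
\[
  z=u_x-u_{x'},\qquad\eta_j=\eta_j(x)+\eta_j(x'),\qquad J_j=J_j(x)+J_j(x').
\]
Let $i$ range over any set of indices with $i<k$ and $W_i\subset\mathcal S_j$. Let $(y_i,y_i')$ have uniform marginals on $W_i$, and put $\xi_i=\ip z{u_{y_i}-u_{y_i'}}$. We claim that, for all $\tau,\theta>0$,
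\begin{align}
  \sum_i\E\min(\xi_i^2,\tau)&\lesssim\tau^{3/4}\sqrt{\eta_jJ_j}+\eta_j^2,\label{eq:a}\\
  \sum_i\min(\E\xi_i^2,\tau)&\lesssim\eta_j\sqrt{\tau J_j}+\eta_j^2,\label{eq:b}\\
  \sum_i\min(\E\xi_i^2,\theta/L)&\lesssim L^{-3/4}\theta^{5/12}\sqrt{\eta_jJ_j}+\eta_j^2,\label{eq:c}
\end{align}
where \eqref{eq:c} assumes that each $(u_{y_i},u_{y_i'})$ is a replica pair.

By \eqref{eq:cos}, the function $y\mapsto\ip z{u_y}$ is a signed sum of four functions that satisfy Lemma~\ref{lem:cross} with parameters $\eta_j,J_j$. So $p_i(b)=\Pp\{|\xi_i|>b\}$ obeys
\[
  b^2\sum_i\min(p_i(b),\pi)\lesssim b^{3/2}\sqrt{\pi\eta_jJ_j}+b\eta_j,
\]
and it vanishes for $b\ge2\eta_j$. We sum over $b\in2^{\mathbb Z}$ with $b<2\eta_j$, using $\xi^2\le4\sum_bb^2\mathbf 1\{|\xi|>b\}$. The terms $b\eta_j$ add up to $O(\eta_j^2)$. For \eqref{eq:a}, only $b<\sqrt\tau$ is needed, and we take $\pi=1$. For \eqref{eq:b}, take $\pi=\min(1,\tau/b^2)$. For \eqref{eq:c}, put $t=b\sqrt L$. Lemma~\ref{lem:replica}(i) gives $p_i(b)\le Ct^{-8}$, so we may take $\pi=\min(1,\theta t^{-2},Ct^{-8})$. Then
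\[
  b^{3/2}\sqrt\pi\lesssim L^{-3/4}\min(\theta^{1/2}t^{1/2},t^{-5/2}),
\]
which decays geometrically on both sides of $t=\theta^{-1/6}$. This proves the claim.

\smallskip\noindent\textbf{Step 3: small eigenvalues.}
Write $B[z]=z^\top Bz$. Let $x_k,x_k^0$ be independent and uniform on $W_k$, and put $z_k=u_{x_k}-u_{x_k^0}$ and $K_k=\E z_kz_k^\top$. Let $\Pi_k$ be the spectral projection of $K_k$ for eigenvalues greater than $L^{-4}$. Its rank is at most $16L^4$, and $\Pi_k\preceq L^4K_k$. Put $z_k^\circ=(I-\Pi_k)z_k$ and $K_k^\circ=(I-\Pi_k)K_k$. For $i<k$,
\[
  \ip{K_k}{K_i}=\E\min(K_i[z_k],256),\qquad
  \ip{K_k^\circ}{K_i^\circ}\le\E\min(K_i[z_k],16L^{-4}).
\]
Apply \eqref{eq:b} with independent $y_i,y_i'$. Sum over $j$ by Cauchy--Schwarz and \eqref{eq:bessel}, and then over $k$ by \eqref{eq:J}. The terms $i=k$ contribute $O(N)$. We obtain
\begin{equation}
  \Bigl\|\sum_kK_k\Bigr\|^2\lesssim NL^{7/4},\qquad
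  \Bigl\|\sum_kK_k^\circ\Bigr\|^2\lesssim N,\qquad\text{and hence}\qquad
  \sum_{i,k}\ip{K_k^\circ}{K_i}\lesssim NL^{7/8}.
  \label{eq:crude}
\end{equation}

\smallskip\noindent\textbf{Step 4: conditioned replicas.}
Let $\Gamma_i$ be the covariance of a replica difference for the uniform law on $\{u_y:y\in W_i\}$. Then $\Gamma_i\preceq K_i$ and $\Gamma_i\preceq4I/L$. Let $\mathcal N_k$ be the set of $i$ for which $\Pi_k\Gamma_i\Pi_k$ has operator norm greater than $L^{-3/2}$. By \eqref{eq:crude},
\[
  \sum_k|\mathcal N_k|\le L^{3/2}\sum_{i,k}\ip{\Pi_k}{\Gamma_i}
  \le L^{11/2}\Bigl\|\sum_kK_k\Bigr\|^2\lesssim NL^{29/4}.
\]
So at least $N/2$ indices $k$ have $|\mathcal N_k|\le L^8$. Call them \emph{good}.

For good $k$, apply Lemma~\ref{lem:mmw} on the range of $\Pi_k$ to the matrices $(L/4)\Pi_k\Gamma_i\Pi_k$, $i\in\mathcal N_k$, with $\gamma=L^{-1/2}$. There are at most $\exp(C\sqrt L\log^2L)\le e^L$ classes. Let $\mathcal C_k$ record $x_k^0$ and the class of $\Pi_kz_k/4$. Any two values $z,z'$ of $z_k$ compatible with the same $\mathcal C_k$ satisfy
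\begin{equation}
  \Gamma_i[\Pi_kz]\le4\Gamma_i[\Pi_kz']+320L^{-3/2}\qquad\text{for every }i.
  \label{eq:profile}
\end{equation}
For $i\notin\mathcal N_k$ this holds because the left side is at most $16L^{-3/2}$.

Given $\mathcal C_k$, the point $x_k$ is uniform on a subset of $W_k$. Choose $x_k'$ so that $(u_{x_k},u_{x_k'})$ is a replica pair for this conditional law, with observation $Y_k$. Different windows use independent randomness. Unconditionally, $x_k'$ is uniform on $W_k$. Put $D_k=u_{x_k}-u_{x_k'}$ and
\[
  \Gamma_k'=\E D_kD_k^\top=2\,\E\Cov(u_{x_k}\mid\mathcal C_k,Y_k)\preceq\Gamma_k .
\]
For each $x_k^0$, the subsets partition $W_k$ into at most $e^L$ parts. Lemma~\ref{lem:replica}(ii) and Cauchy--Schwarz give $\Pp\{D_k=0\}\le e^{2L}\sqrt{e^L/w}\le1/2$. By the separation in Step 1, $\tr\Gamma_k'\ge1/8$. Hence \eqref{eq:rank} yields
\begin{equation}
  NL\lesssim\frac{N^2}d\lesssim\Bigl\|\sum_{k\text{ good}}\Gamma_k'\Bigr\|^2
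  \lesssim N+\sum_{i<k\text{ good}}\E\ip{D_k}{D_i}^2 .
  \label{eq:trace}
\end{equation}

\smallskip\noindent\textbf{Step 5: summation.}
Fix a good $k$, and let $\E_k$ denote expectation given $\mathcal C_k$. Put $\zeta_j^2=\E_k\eta_j(x_k)^2$, so that $\sum_j\zeta_j^2\lesssim1$. Let $i<k$ be good, with $W_i\subset\mathcal S_j$, and write $\xi=\ip{D_k}{D_i}$. Lemma~\ref{lem:replica}(iii), applied given $\mathcal C_k$ and $\mathcal C_i$, shows that $\E_k\xi^4\lesssim\zeta_j^{28/15}/L^2$. Splitting at $\xi^2=\zeta_j^{2/3}/L$ gives
\begin{equation}
  \E_k\xi^2\lesssim\E_k\min(\xi^2,\zeta_j^{2/3}/L)+\min(\E_k\xi^2,\zeta_j^{6/5}/L).
  \label{eq:split}
\end{equation}

To use Step 2 on the last term, we move the expectation outside the minimum. Given $\mathcal C_k$, the vector $D_k$ is a difference of two vectors distributed as $z_k$. Therefore
\[
  \E_k\xi^2=\E_k\Gamma_i'[D_k]\le4\E_k\Gamma_i[z_k]\le8\E_ka+8\E_k\Gamma_i[z_k^\circ],
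  \qquad a=\Gamma_i[\Pi_kz_k].
\]
By \eqref{eq:profile}, given $\mathcal C_k$, either $\max a\le640L^{-3/2}$ or $\max a\le8\min a$. In both cases, for every $\tau>0$,
\[
  \min(\E_ka,\tau)\lesssim\E_k\min(a,L^{-3/2})+\E_k\min(a,\tau).
\]
Since $a\le2\Gamma_i[z_k]+2\Gamma_i[z_k^\circ]$, the bound \eqref{eq:split} becomes
\[
  \E_k\xi^2\lesssim\E_k\Bigl\{\min(\xi^2,\zeta_j^{2/3}/L)
  +\min(\Gamma_i[z_k],L^{-3/2})
  +\min(\Gamma_i[z_k],\zeta_j^{6/5}/L)+\Gamma_i[z_k^\circ]\Bigr\}.
\]

Condition on all the randomness of window $k$, and sum over the good $i<k$ with $W_i\subset\mathcal S_j$. Apply \eqref{eq:a} to the first term, with $(x,x')=(x_k,x_k')$. Apply \eqref{eq:b} and \eqref{eq:c} to the second and third, with $(x,x')=(x_k,x_k^0)$. Each of the three sums is
\[
  \lesssim L^{-3/4}\bigl(\sqrt{\zeta_j\eta_j}+\eta_j\bigr)\sqrt{J_j}+\eta_j^2 .
\]
By Cauchy--Schwarz and \eqref{eq:bessel}, the sum of this over $j$ is $\lesssim L^{-3/4}\sqrt{J(x)+J(x')}+1$. By \eqref{eq:J}, its expected sum over $k$ is $\lesssim N\delta L+N$. The fourth term has mean $\ip{K_k^\circ}{\Gamma_i}\le\ip{K_k^\circ}{K_i}$, which is summed in \eqref{eq:crude}. Thus \eqref{eq:trace} gives
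\[
  NL\lesssim N\delta L+NL^{7/8}.
\]
For large $d$, this forces $\delta\gtrsim1$.
\end{proof}

\subsection{Order of the floor}

\begin{theorem}[Euclidean entropy floor]
\label{thm:flat}
There are absolute constants $c,C>0$ such that, for every $d\ge2$,
\[
  c\,\frac{(\log d)^{5/2}}{d^2}\le\Hmin(d,0)\le C\,\frac{(\log d)^{5/2}}{d^2}.
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:blocks}. The floor is nonincreasing in $d$, so it suffices to prove the lower bound for large $d$. Put $m=10\lceil d^{3/2}\rceil$. If $H_3(P)>m^{-11/10}\asymp d^{-1.65}$, there is nothing to prove. Otherwise Lemma~\ref{lem:reduction} gives a star of at least $d^{3/2}$ points, and Proposition~\ref{prop:flatstar} yields $(\log d)^{3/2}/d^2\lesssim H_3(P)/\log m$.
\end{proof}

\section{Hyperbolic floor}
\label{sec:hyp}

Put $A=A(s)=s\coth s$, so that $\max(1,s)\le A\le1+s$.

\begin{proposition}[Exponential curves]
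\label{prop:curves}
For $d\ge2$ and $s\ge6$, $\Hmin(d,s)\lesssim\log(ds)/(ds^2)$.
\end{proposition}

\begin{proof}
Choose $a_1,\dots,a_{d-1}\in\R^{d-2}$ with $|a_i|\le1$ and $|a_i-a_{i'}|^2=2$ for $i\ne i'$. In the upper half-space model, take the point with horizontal coordinate $(t,a_i)$ and height $e^{-t}$. Here $t\in[1,s/3]$ and $i$ are independent and uniform. Its distance $r$ from the point with horizontal coordinate $0$ and height $1$ satisfies $e^r\le2+e^t(t^2+2)\le e^{3t}$. So the law is supported in a ball of radius $s$.

For a query $(t_0,i_0)$, the distance to $(t,i)$ is given by $2(\cosh\dist-1)=e^{t_0}F_\beta(t)$, where
\[
  F_\beta(t)=e^t\{(t-t_0)^2+\beta+(e^{-t}-e^{-t_0})^2\},\qquad\beta=2\cdot\mathbf 1\{i\ne i_0\}.
\]
These functions are analytic and nonconstant, so ties have probability zero. With $\Delta=t-t_0$,
\[
  F_2'(t)=e^t\{(\Delta+1)^2+1+e^{-2t_0}-e^{-2t}\}\ge\tfrac1{10}e^t(\Delta^2+3)\ge\tfrac1{10}F_2(t),
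\]
and $F_0\le F_2\le(1+2/\Delta^2)F_0$. Use $t$ as the score. The query can reverse $\{(t,i),(t',i')\}$, where $t<t'$, only if $i'=i_0$ and
\[
  t'-t\le10\log\{1+2/(t'-t_0)^2\}.
\]
The right side is integrable in $t_0$ over $\R$. Hence $\bar p\lesssim1/(ds^2)$, and Lemma~\ref{lem:reversal} applies.
\end{proof}

\begin{proposition}[Separated hyperbolic stars]
\label{prop:hypstar}
There is an absolute $C_0$ with the following property. Let $d\ge2$ and $S\ge1$, and let $\mathcal Y\subset\Hyp^d$ be a star of $n\ge C_0d^{3/2}S$ points whose mutual distances lie in $[1,S]$. Then $\Inv(\mathcal Y)\gtrsim n^3/(d^{3/2}S^2)$.
\end{proposition}

\begin{proof}
Let $a\in(0,1/2)$ be a small absolute constant, and take $C_0$ large in terms of $a$. The implicit constants in this proof do not depend on $a$. Put
\[
  w=\Bigl\lfloor\frac{an}{S\sqrt d}\Bigr\rfloor\ge400(d+2),\qquad
  \Omega=\frac{a^2nw}{Sd}\le w^2 .
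\]
Since $n\Omega\ge a^3n^3/(2d^{3/2}S^2)$, it suffices to derive a contradiction from $\Inv(\mathcal Y)\le n\Omega/32$.

Label the points $1,\dots,n$ in radial order. For each $x$, sort the other points by distance from $x$, breaking ties by label. Index the sorted list by $\{1,\dots,n\}\setminus\{x\}$, and let $\sigma_x(y)$ be the position of $y$. Then $\dist(x,y)=Q_x(\sigma_x(y))$ for some nondecreasing $Q_x:\mathbb Z\to[1,S]$. Put $\Delta(x,y)=|\sigma_x(y)-y|$. The rank of $y$ changes by at most the number of inverted pairs containing $y$, as in \cite{diaconisgraham}, and skipping the index $x$ at most doubles this change. So $\sum_{x,y}\Delta(x,y)\le4\Inv(\mathcal Y)$. All but $n/8$ points $x$ are therefore \emph{regular}, meaning that $\sum_y\Delta(x,y)\le\Omega$.

For an integer $\ell\ge w$, let $\omega_\ell(x)=Q_x(x+\ell)-Q_x(x-\ell)$. Fix a level $\theta$, and let $T$ be the set of regular $x$ with $Q_x(x-\ell)<\theta<Q_x(x+\ell)$. If $x,x'\in T$ had $x'>x+2\ell$ and $\Delta(x,x'),\Delta(x',x)\le\ell$, we would obtain
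\[
  \theta<Q_x(x+\ell)\le\dist(x,x')\le Q_{x'}(x'-\ell)<\theta .
\]
A regular $x$ has at most $\Omega/\ell\le\ell$ points $y$ with $\Delta(x,y)>\ell$. Hence $|T|^2\le|T|(4\ell+1)+2|T|\ell$, and $|T|\le7\ell$. Integrating over $\theta$ gives $\sum_{x\text{ regular}}\omega_\ell(x)\le7\ell S$. Consequently,
\[
  \frac1n\sum_{x\text{ regular}}\ \sum_{\ell=w,2w,4w,\dots}\frac{\min(\omega_\ell(x),1)}{\sqrt\ell}
  \le\sum_\ell\frac{\min(7\ell S/n,1)}{\sqrt\ell}\lesssim\sqrt{S/n}.
\]
By Markov's inequality, at least $3n/4$ points are regular and satisfy
\[
  \omega_{2w}(x)\lesssim wS/n\le a/\sqrt d,\qquad
  \min(\omega_\ell(x),1)^2\lesssim\ell S/n\quad(\ell=w,2w,4w,\dots).
\]
Some interval of at most $w$ labels contains a set $G$ of at least $w/4$ such points.

For distinct $x,y\in G$, put $\xi_{xy}=\dist(x,y)-Q_x(x)$. If $\Delta(x,y)\le w$, then $|\xi_{xy}|\le\omega_{2w}(x)$. Otherwise $|\sigma_x(y)-x|\le2\Delta(x,y)$, so $\min(\xi_{xy}^2,1)\lesssim\Delta(x,y)S/n$. Thus, for each $x\in G$,
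\[
  \sum_{y\in G\setminus\{x\}}\min(\xi_{xy}^2,1)\lesssim\frac{a^2w}d+\frac{\Omega S}n=\frac{2a^2w}d .
\]
On a uniformly random subset of $G$ of size $M=100(d+2)$, the sum of $\min(\xi_{xy}^2,1)$ over ordered pairs has mean $O(a^2M^2/d)$. This is at most $M/2$ when $a$ is small. Fix a subset with sum at most $M/2$, and delete the points whose row sum is at least $1$. We are left with a set $G'$ of at least $50(d+2)$ points such that $\sum_{y\in G'\setminus\{x\}}\xi_{xy}^2<1$ for all $x\in G'$.

On $G'$, define $B_{xy}=1-\cosh\dist(x,y)/\cosh Q_x(x)$. The matrix $(\cosh\dist(x,y))$ has rank at most $d+1$ by the hyperboloid model, so $B$ has rank at most $d+2$. Its diagonal entries lie in $[1/3,1]$. Off the diagonal, $|B_{xy}|\le e^{|\xi_{xy}|}-1\le2|\xi_{xy}|$. Now \eqref{eq:rank} gives $|G'|^2/9\le5(d+2)|G'|$, a contradiction.
\end{proof}

\begin{theorem}[Hyperbolic entropy floor]
\label{thm:hyp}
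There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $s>0$, with $A=s\coth s$,
\[
  c\min\Bigl\{\frac{(\log d)^{5/2}}{d^2},\frac{\log(dA)}{d^{3/2}A^2}\Bigr\}
  \le\Hmin(d,s)\le
  C\min\Bigl\{\frac{(\log d)^{5/2}}{d^2},\frac{\log(dA)}{dA^2}\Bigr\}.
\]
In particular:
\begin{enumerate}
\item if $s\le d^{1/4}(\log d)^{-3/4}$, then $\Hmin(d,s)\asymp(\log d)^{5/2}/d^2$;
\item if $d$ is fixed and $s\to\infty$, then $\Hmin(d,s)$ has order $(\log s)/s^2$, with constants depending on $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Push the law of Proposition~\ref{prop:blocks} into $\Hyp^d$ by $x\mapsto\exp_o(\varepsilon x)$. As $\varepsilon\to0$, distances divided by $\varepsilon$ converge to the Euclidean ones. Ties have probability zero, so the entropies converge by dominated convergence. This gives the first upper bound. The second is Proposition~\ref{prop:curves} when $s\ge6$, and follows from the first when $s<6$.

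For the lower bound we may assume that $d$ is large, since $\Hyp^d$ embeds isometrically in $\Hyp^{d+1}$. Put $m=\lceil C_1d^{3/2}A\rceil$ with $C_1$ a large absolute constant. The minimum on the left is at most the geometric mean of its entries with weights $0.4$ and $0.6$, which is at most
\[
  d^{-1.7}A^{-1.2}\{\log(dA)\}^{1.6}\lesssim m^{-11/10}.
\]
We may therefore assume $H_3(P)\le m^{-11/10}$ and take the star given by Lemma~\ref{lem:reduction}. If at least half of its points have radius at most $1$, apply Proposition~\ref{prop:flatstar} to them. Otherwise at least half have radius greater than $1$. Their mutual distances lie in $[1,2s]$, and Proposition~\ref{prop:hypstar} applies with $S=2A$. In either case,
\[
  \min\Bigl\{\frac{(\log d)^{3/2}}{d^2},\frac1{d^{3/2}A^2}\Bigr\}\lesssim\frac{H_3(P)}{\log m},
\]
and $\log m\ge\log(dA)$. The two special cases follow by comparing the entries of the minima.
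\end{proof}

\subsection{Certificates without calibration}
\label{sec:cert}

The entropy can be estimated consistently from farthest labels, and it is unchanged by a strictly increasing transformation of all distances \cite[Propositions 1 and 2]{deng}. Suppose that a population has entropy $H\le1/2$.

If its comparisons are those of a law on $\R^d$ with $d\ge2$, then Theorem~\ref{thm:flat} gives $H>0$ and $\log(1/H)\lesssim\log d$. Hence
\[
  d\gtrsim H^{-1/2}\{\log(1/H)\}^{5/4}.
\]
If instead they come from a ball of radius $\rho$ in $\Hyp^d_{-\kappa^2}$, and $H<c(\log d)^{5/2}/d^2$ with $c$ as in Theorem~\ref{thm:hyp}, then
\[
  A(\kappa\rho)^2\ge\frac{c\log d}{d^{3/2}H}.
\]
Neither inequality uses isotropy, thinness, or any knowledge of a radial law.

\section{Discussion and limitations}

In flat space, dropping isotropy lowers the attainable entropy from order $d^{-1/2}$ to order $(\log d)^{5/2}/d^2$. Thus a value far below the isotropic floor need not indicate curvature, while a value below $\Hmin(d,0)$ rules out $\R^d$. Several points remain open or lie outside our scope.
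\begin{enumerate}
\item \textbf{Joint growth of dimension and radius.} Outside the two regimes of Theorem~\ref{thm:hyp}, its bounds can differ by a factor of order $\sqrt d$. We do not know the correct power of $d$ there.
\item \textbf{Constants.} They are not optimized, and the dimension threshold in Proposition~\ref{prop:flatstar} is very large. The certificates are statements about orders of magnitude and are not yet numerical tests.
\item \textbf{One-sided inference.} Large entropy gives no upper bound on dimension or curvature, since a point mass has entropy $\log3$ in every space.
\item \textbf{Bounded support.} Some restriction of this kind is necessary in hyperbolic space. By Proposition~\ref{prop:curves}, the infimum over all laws on $\Hyp^2$ is zero.
\end{enumerate}

\appendix
\section{Gaussian replica estimates}
\label{app:replica}

\begin{proof}[Proof of Lemma~\ref{lem:replica}]
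(i) The pairs $(u,Y)$ and $(u',Y)$ have the same law. So $Z'=Y-\sqrt L\,u'$ is standard Gaussian, and $\sqrt L\,D=Z'-Z$. Both bounds follow.

(ii) Put $\Lambda_a=\exp(\sqrt L\,\ip Za-L|a|^2/2)$, so that $\E\Lambda_a^2\le e^{4L}$. Then
\[
  \Pp\{u'=u\}\le\E\max_a\Pp\{u=a\mid Y\}=\frac1M\E\max_a\Lambda_a
  \le\frac1M\Bigl(\sum_a\E\Lambda_a^2\Bigr)^{1/2}\le\frac{e^{2L}}{\sqrt M}.
\]

(iii) We may assume $0<\zeta\le4$. Let $\mu,\Sigma,\mathsf k^{(3)},\mathsf k^{(4)}$ be the first four cumulant tensors of $u$ given $Y$. The conditional law is proportional to $\nu(a)\exp(\sqrt L\,\ip Ya-L|a|^2/2)$. Hence the $Y$-gradient of each cumulant is $\sqrt L$ times the next one. Define the bounded matrix-valued function
\[
  F(u,Z)=2\Sigma+6(\mu-u)(\mu-u)^\top,\qquad\text{so that}\qquad
  0\preceq F\preceq6\,\E[DD^\top\mid u,Z].
\]
Differentiate twice in $Z$. The terms of the form $\mathsf k^{(3)}\otimes(\mu-u)$ have mean zero, because $\mu=\E[u\mid Y]$. Therefore
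\[
  \E\,\partial_p\partial_qF_{ab}=L\,\E\,G_{abpq},\qquad
  G_{abpq}=2\mathsf k^{(4)}_{abpq}+6(\Sigma_{ap}\Sigma_{bq}+\Sigma_{aq}\Sigma_{bp}).
\]
Given $Y$, the vector $D$ is a difference of two independent copies, so its fourth moment tensor is
\[
  T_{abpq}=2\mathsf k^{(4)}_{abpq}+4(\Sigma_{ab}\Sigma_{pq}+\Sigma_{ap}\Sigma_{bq}+\Sigma_{aq}\Sigma_{bp}).
\]
Mark the corresponding objects for $\tilde\nu$ with tildes. Fourth cumulants are fully symmetric, so the terms containing them agree in $\ip G{\tilde G}$ and $\ip T{\tilde T}$. Put $\alpha=\{\tr(\Sigma\tilde\Sigma)\}^2$ and $\alpha'=\tr\{(\Sigma\tilde\Sigma)^2\}$. Then $\alpha'\le\alpha$, since $\Sigma\tilde\Sigma$ has nonnegative eigenvalues. Hence
\begin{equation}
  \ip G{\tilde G}-\ip T{\tilde T}=(72\alpha+72\alpha')-(48\alpha+96\alpha')\ge0 .
  \label{eq:GT}
\end{equation}

Now let $Z,\tilde Z$ be jointly Gaussian with cross-covariance $tI$, where $t\in[0,1]$. Keep $u$, $\tilde u$ and $(Z,\tilde Z)$ independent, and put $\psi(t)=\E\ip{F(u,Z)}{\tilde F(\tilde u,\tilde Z)}$. The Hermite expansion gives
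\[
  \psi(t)=\sum_{r\ge0}\psi_rt^r,\qquad
  \psi_r=\frac1{r!}\ip{\E\nabla_Z^rF}{\E\nabla_{\tilde Z}^r\tilde F},
\]
and $\sum_r|\psi_r|\lesssim1$ by Parseval and Cauchy--Schwarz. By \eqref{eq:GT}, for independent $D,\tilde D$,
\[
  \psi_2=\tfrac12L^2\ip{\E G}{\E\tilde G}\ge\tfrac12L^2\ip{\E T}{\E\tilde T}=\tfrac12L^2\,\E\ip D{\tilde D}^4 .
\]

In the correlated experiment, draw $u'$ and $\tilde u'$ conditionally independently. Both $u$ and $u'$ still have law $\nu$, and $|\ip D{\tilde D}|\le2\max_a|\ip ua|+2\max_a|\ip{u'}a|$, with $a$ ranging over $\operatorname{supp}\tilde\nu$. Thus
\[
  0\le\psi(t)\le36\,\E\ip D{\tilde D}^2\lesssim\zeta^2\qquad(0\le t\le1).
\]
Put $t_0=(\zeta/4)^{1/15}$. On $[0,t_0]$, the Taylor polynomial of $\psi$ of degree $29$ is $O(\zeta^2+t_0^{30})=O(\zeta^2)$. All norms on polynomials of degree at most $29$ are equivalent, so $\psi_2t_0^2\lesssim\zeta^2$. Hence $\psi_2\lesssim\zeta^{28/15}$.
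\end{proof}

\section{Multiplicative weights step}
\label{app:mmw}

\begin{proof}[Proof of Lemma~\ref{lem:mmw}]
Add a coordinate to make $z$ a unit vector in $\R^{r+1}$, and extend each $B_i$ by zero. Start from the matrix $Q=0$. At each stage put $a_i=z^\top B_iz$ and $p_i=\tr(B_ie^Q)/\tr e^Q$. Take the first $i$, if any, with $a_i>2p_i+\gamma$ or $p_i>2a_i+2\gamma$. Replace $Q$ by $Q+B_i$ in the first case and by $Q-B_i$ in the second.

The potential $\Phi=\log\tr e^Q-z^\top Qz$ is nonnegative and starts at $\log(r+1)$. We use the Golden--Thompson inequality $\tr e^{Q+B}\le\tr(e^Qe^B)$ for symmetric matrices \cite{bhatia}, together with $e^{B_i}\preceq I+2B_i$ and $e^{-B_i}\preceq I-B_i/2$. They show that $\Phi$ changes by at most $2p_i-a_i<-\gamma$ in the first case, and by at most $a_i-p_i/2<-\gamma$ in the second. So the process stops within $\log(r+1)/\gamma$ steps, and there are at most $(2M+1)^{\log(r+1)/\gamma}$ possible final matrices. Classify $z$ by its final matrix. If $z$ and $z'$ share it, then $z^\top B_iz\le2p_i+\gamma\le4z'^\top B_iz'+5\gamma$.
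\end{proof}

\end{document}
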